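# Homogenization of Moreau-Yosida $f$-divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

The critic of a Wasserstein GAN or a Moreau-Yosida $f$-GAN is optimized over Lipschitz functions on a finite sample. In dimension $d\ge3$ it spends its whole Lipschitz budget on individual data points. We prove that this overfitting turns the Lipschitz constraint into a quadratic gradient penalty. For a smooth positive density $p$ on the flat torus, the penalty has weight $p^{1-1/d}$ and a universal constant, the conductivity of a random tessellation. Consequently, empirical Kantorovich potentials of the Wasserstein-1 distance have Gaussian fluctuations. So do parametric Wasserstein GANs and Moreau-Yosida $f$-GANs, at rate $n^{-1/2}$ around a deterministic center. The limit law has a transition at order $\alpha=2$, the only order at which the induced penalty neither vanishes nor dominates.

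## 1 Introduction

Many generative models are trained by minimizing a divergence written as a supremum over critics. The Wasserstein GAN (Arjovsky et al., 2017) uses the 1-Lipschitz critics, and the same constraint can be combined with any $f$-divergence (Farnia & Tse, 2018; Birrell et al., 2022). Terjék (2021) identified these objectives as Moreau-Yosida approximations of order 1 with respect to $W_1$. He also introduced the orders $\alpha>1$, in which the Lipschitz constant adapts to the data. His experiments showed no clear winner among $f$-divergences, ranked the plain Wasserstein objective behind them, and reached their best FID at $\alpha=2$.

What these objectives estimate from $n$ samples is poorly understood. For $d\ge3$, the $W_1$ distance from the empirical measure to the truth has order $n^{-1/d}$. Changing a model by its natural statistical error $n^{-1/2}$ has a far smaller effect, so uniform deviation bounds cannot describe the minimizer. Linearizing the population problem does not work either. The map $\nu\mapsto W_1(\mu,\nu)$ has a corner at $\mu$, where every 1-Lipschitz function is an optimal critic.

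We show that sampling rounds off this corner, and we identify the resulting quadratic form. The empirical critic is a maximum of cones centered at the data points. Its response to a smooth perturbation is governed by an electrical network on the cells of these cones. At large scales the network acts as the operator $-\kappa_d\nabla\cdot(p^{1-1/d}\nabla)$.

The main obstacle is that the cost $|x-y|$ is not strictly convex. Long transport rays are not excluded a priori, and they could short-circuit the network. We rule them out by a multiscale argument that needs no upper bound on the conductances.

The contributions of this paper are

- a large-scale regularity estimate for empirical $W_1$ potentials in every dimension $d\ge3$, together with their unique local limit,
- an asymptotically linear representation of the empirical critic, for $W_1$ and for smooth $f$-divergences of every finite order $\alpha\ge1$, and
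- the limit law of the corresponding parametric GANs, with a transition at $\alpha=2$.

## 2 Preliminaries

### 2.1 Notations

The sample space is $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge3$ and geodesic distance $|x-y|$. We identify densities with measures and write $|E|$ for volume. The data law $\mu$ has a smooth positive density $p$, and $\mu_n$ is the empirical measure of $n$ independent samples.

The set $Lip_s$ consists of the functions with Lipschitz norm $\|f\|_L\le s$. The distributional gradient of $v$ is $Dv$, with total variation $|Dv|$. Constants $c,C>0$ do not depend on $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$.

### 2.2 Moreau-Yosida $f$-divergences

For a convex lower semicontinuous $\phi$, an index $\lambda>0$ and an order $\alpha\ge1$, let
$$D(\mu\Vert\nu)=\min_\xi\{D_\phi(\xi\Vert\nu)+\lambda W_1(\mu,\xi)^\alpha\}.$$
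Write $\phi^*$ for the conjugate of the restriction of $\phi$ to $\mathbb R_+$. For a positive continuous density $q$, the variational formula of Terjék (2021) reads
$$D(\mu_n\Vert q)=\max_f\Big\{\int f\,d\mu_n-\int\phi^*(f)\,q-P(\|f\|_L)\Big\},\qquad P(s)=\sup_{t\ge0}\{st-\lambda t^\alpha\}.\tag{1}$$
Here the additive constant of the tight conjugate has been absorbed into $f$. We call the maximizer $f_{n,q}$ the *critic*. We consider two cases.

- **Smooth case.** The function $\phi$ is $C^3$ near 1 and normalized by $\phi(1)=\phi'(1)=0$ and $\phi''(1)=1$. The numbers $\lambda$ and $\alpha$ are fixed.
- **Wasserstein case.** The function $\phi$ is the convex indicator of $\{1\}$ and $\lambda=\alpha=1$. Then $D=W_1$ and $\phi^*(t)=t$. We normalize the critic by $\int f_{n,q}\,q=0$.

### 2.3 Semi-discrete transport

Distinct sites $x_i$ and heights $u_i$ define
$$u(x)=\max_i\,(u_i-|x-x_i|).\tag{2}$$
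The *cell* $A_i$ is the set where the $i$th term attains the maximum. It is star-shaped around $x_i$, and different cells overlap in null sets. For $x\in A_i$ put $T(x)=x_i$ and $r(x)=|x-x_i|$. The segment from $x$ to $T(x)$ is a *ray*.

Let $F_{ij}=A_i\cap A_j$ and $e_i=\nabla|\cdot-x_i|$. Given a density $\xi$, define the *conductances*
$$c_{ij}=\int_{F_{ij}}\frac{\xi}{|e_i-e_j|}\,d\mathcal H^{d-1}.\tag{3}$$

## 3 Large-scale structure of Kantorovich potentials

Our first result says that optimal rays are about as short as the spacing of the sample. All proofs are in Appendix 8.2.

**Proposition 1.** *Let $T_n$ be the $W_1$-optimal map from $\mu$ to $\mu_n$. For every $k\ge1$,*
$$\mathbb E\int|T_n(x)-x|^k\,d\mu\le C_kn^{-k/d}.$$
*For every $\epsilon>0$, w.o.p. no ray is longer than $n^{-1/d+\epsilon}$.*

To describe the local limit, let $\Pi$ be a Poisson process of unit intensity on $\mathbb R^d$. An *equilibrium* is a random function (2) with sites $\Pi$, defined modulo constants and jointly stationary with $\Pi$, such that

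- every cell has volume 1, and
- $|u(y)-u(0)|\le C|y|^{1-\gamma}$ for $|y|\ge\mathcal R$, where $\gamma>0$ and $\mathcal R$ has all moments.

Given an equilibrium, take $\xi=1$ in (3) and set
$$w_d=\mathbb E\,r(0),\qquad \kappa_d=\inf_v\ \frac12\,\mathbb E\sum_{x_i\in[0,1)^d}\sum_jc_{ij}(v_i-v_j)^2.\tag{4}$$
The infimum runs over random functions $v$ that are constant on cells and jointly stationary with $\Pi$ modulo constants. They must have $\mathbb E|Dv|([0,1)^d)<\infty$ and *mean slope* $\mathbb E\,Dv([0,1)^d)=(1,0,\dots,0)$.

**Proposition 2.** *There is exactly one equilibrium. It is a measurable function of $\Pi$ that commutes with isometries. Moreover, $0<w_d,\kappa_d<\infty$.*

## 4 Homogenization of Moreau-Yosida $f$-divergences

Define
$$\mathcal A=-\kappa_d\nabla\cdot(p^{1-1/d}\nabla),\qquad w=w_d\int p^{1-1/d},\qquad \beta_n=\alpha\lambda w^{\alpha-1}n^{(2-\alpha)/d}.$$
For $h$ of mean zero, we normalize $\mathcal A^{-1}h$ to have $\mu$-mean zero. The table specifies an operator $K$, an amplitude $k_n$ and a radius $\delta_n$.

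| Objective | $Kh$ | $k_n$ | $\delta_n$ |
|---|---|---|---|
| smooth, $1\le\alpha<2$ | $h/p$ | $1$ | $n^{-\alpha/(2d)}$ |
| smooth, $\alpha=2$ | $\big(p+\frac1{2\lambda w}\mathcal A\big)^{-1}h$ | $1$ | $n^{-1/d}$ |
| smooth, $\alpha>2$ | $\mathcal A^{-1}h$ | $\beta_n$ | $n^{-1/d}$ |
| Wasserstein | $\mathcal A^{-1}h$ | $\beta_n=n^{1/d}$ | $n^{-1/d}$ |

Fix $\epsilon>0$. Let $\mathcal Q_n$ be the set of continuous probability densities with $\|q-p\|_\infty\le\delta_n^{1+\epsilon}$. For $\epsilon<1/2$, this radius is much larger than $n^{-1/2}$. Put
$$\Gamma_n(h,q)=\int h\,\phi^*(f_{n,q})=-\frac d{dt}\Big|_{t=0}D(\mu_n\Vert q+th).$$
This is the gradient that the critic passes to the generator.

**Theorem 1.** *Let $\mathcal H\subset C(\mathbb T^d)$ be a compact set of smooth functions of mean zero. There are events $\Omega_n$ of overwhelming probability on which the critics $f_{n,q}$, $q\in\mathcal Q_n$, are unique. With $\mathbb E_0[\cdot]=\mathbb E[\,\cdot\,1_{\Omega_n}]$, the following hold.*

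*(i) Uniformly in $h\in\mathcal H$ and $q,q'\in\mathcal Q_n$,*
$$\Gamma_n(h,q')-\Gamma_n(h,q)=-k_n\int(q'-q)\,Kh+o_P(k_n)\|q'-q\|_\infty.$$
*On $\Omega_n$, the $o_P(k_n)$ term is at most $Ck_n$ in absolute value.*

*(ii) For deterministic $q_n\in\mathcal Q_n$ and $h_n\to h$ in $\mathcal H$,*
$$\Gamma_n(h_n,q_n)-\mathbb E_0\Gamma_n(h_n,q_n)=k_n\int Kh\,d(\mu_n-\mu)+o_P(k_nn^{-1/2}).$$

*(iii) On $\Omega_n$, one has $\|f_{n,q}\|_\infty\le Ck_n\delta_n$ for $q\in\mathcal Q_n$. Also $\|f_{n,p}\|_\infty\le Ck_n\delta_n^{1+\gamma_0}$, with $\gamma_0>0$ independent of $\epsilon$. If $p\equiv1$, then $\mathbb E_0\Gamma_n(h,p)=0$.*

*The same statements hold for $\int hf_{n,q}$ in place of $\Gamma_n(h,q)$.*

In every row of the table, $k_nKh$ is to leading order the maximizer of
$$g\mapsto\int gh-\frac12\int g^2\,d\mu-\frac{\kappa_d}{2\beta_n}\int|\nabla g|^2p^{1-1/d},\tag{5}$$
where the middle term is omitted in the Wasserstein case. Thus a hard constraint or a penalty on $\|\nabla f\|_\infty$ acts as a zero-centered quadratic gradient penalty. Its strength is proportional to $n^{(\alpha-2)/d}$, and it is the same for all normalized smooth $\phi$.

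Integrating (i) along a segment and using (ii) gives a quadratic expansion of the divergence. We record the consequences for $W_1$.

**Corollary 1.** *Let $f_n$ be the Kantorovich potential of $\mu_n,\mu$, and let $h$ be smooth with mean zero. Then*
$$n^{1/2-1/d}\int h\,(f_n-\mathbb Ef_n)\ \Rightarrow\ \mathcal N\big(0,\operatorname{Var}_\mu(\mathcal A^{-1}h)\big).$$
*If $p\equiv1$, then*
$$n^{1-1/d}\big(W_1(\mu_n,1+n^{-1/2}h)-W_1(\mu_n,1)\big)\ \Rightarrow\ \mathcal N\Big(\frac{\|(-\Delta)^{-1/2}h\|_2^2}{2\kappa_d},\ \frac{\|\Delta^{-1}h\|_2^2}{\kappa_d^2}\Big).$$

## 5 Limit law of the Moreau-Yosida $f$-GAN

Let $q_\theta$ be probability densities, jointly smooth in $(\theta,x)$, with $\theta$ in a compact subset of a Euclidean space. Assume that $q_\theta=p$ exactly when $\theta=\theta_0$, an interior point. Assume also that the components of $h=\nabla_\theta q_{\theta_0}$ are linearly independent. Let $\hat\theta_n$ minimize $D(\mu_n\Vert q_\theta)$, and put $I=\int h\,(Kh)^\top$.

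**Theorem 2.** *There are $\epsilon>0$ and deterministic $\theta_n$ with $|\theta_n-\theta_0|\le\delta_n^{1+\epsilon}$ such that*
$$\sqrt n(\hat\theta_n-\theta_n)=I^{-1}\sqrt n\int Kh\,d(\mu_n-\mu)+o_P(1)\ \Rightarrow\ \mathcal N\big(0,\,I^{-1}\operatorname{Cov}_\mu(Kh)\,I^{-1}\big).$$
*If $p\equiv1$, one can take $\theta_n=\theta_0$.*

For $\alpha<2$, the covariance is the inverse Fisher information. For $\alpha>2$ and for the Wasserstein GAN, it is that of a minimum distance estimator in a weighted $H^{-1}$ norm. For $\alpha=2$, it moves from the first to the second as $\lambda$ decreases from $\infty$ to 0.

By the equality case of Cauchy-Schwarz, the last two regimes attain the inverse Fisher information exactly when the span of the scores $h/p$ is invariant under $p^{-1}\mathcal A$. Otherwise, every smooth $f$-divergence of order below 2 improves on the covariance of the Wasserstein GAN.

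For nonuniform $p$, we do not determine the order of the shift $\theta_n-\theta_0$, and it may exceed $n^{-1/2}$. The theorem still shows that the Wasserstein GAN converges polynomially faster than $W_1(\mu_n,\mu)$.

## 6 Related work

Bernton et al. (2019) prove consistency of minimum Wasserstein estimators, and a limit law for $W_1$ on the line. Biau et al. (2021) bound the errors of Wasserstein GANs. Limit laws in higher dimensions are known after smoothing the distance (Goldfeld et al., 2020) or for parametric critics (Shen et al., 2022). For Lipschitz least squares with $d\ge3$, sharp worst-case sup-norm rates appear in arXiv:2612.09358. Quadratic gradient penalties were proposed by Roth et al. (2017), Mescheder et al. (2018) and Mroueh et al. (2018). In (5), such a penalty arises without being imposed.

The leading order of the empirical $W_1$ cost was studied by Dobrić & Yukich (1995) and Barthe & Bordenave (2013). For the quadratic cost, Caracciolo et al. (2014) proposed replacing the Monge-Ampère equation by a Poisson equation. Rigorous results followed in Ambrosio et al. (2019), Goldman et al. (2021) and Goldman & Huesmann (2022). Goldman et al. (2026) develop large-scale regularity for strictly convex power costs. In those works the elliptic operator comes from the cost itself. Here it comes from the randomness. To our knowledge, no such linearization was known for $W_1$.

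Several of our tools have precedents. Kitagawa et al. (2019) bound the Hessian of semi-discrete transport from below by isoperimetry. The level set iterations follow Stampacchia (1965), and the use of entropy to bound gradients of a kernel is in the spirit of Benjamini et al. (2015). Iterating regularity across scales goes back to Avellaneda & Lin (1987) and Armstrong & Smart (2016). Gloria & Otto (2011) combine Green functions with variance inequalities. Huesmann & Sturm (2013) construct optimal stationary couplings of Lebesgue measure and a Poisson process. Our $\Gamma$-convergence step is of the type introduced by Dal Maso & Modica (1986).

## 7 Conclusions

We identified the quadratic form that governs empirical Moreau-Yosida $f$-divergences and the empirical $W_1$ distance near the data law, and derived the limit law of their minimizers. The results concern exact critics on the torus, with the model density integrated exactly. Open problems include the size of the deterministic shift, the value of $\kappa_d$, the dimension $d=2$, and the case in which the generator is also sampled.

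## 8 Appendix

### 8.1 Background

Besides standard concentration inequalities and the ergodic theorem, we use the following results.

**(B1)** (García Trillos & Slepčev, 2015, Theorem 1.1.) Take $N$ independent samples from a density on $(0,1)^d$, $d\ge3$, bounded above and below by positive constants. For every $A$, the $W_\infty$ distance between the density and the empirical measure is at most $C(\log N/N)^{1/d}$, except with probability $O(N^{-A})$. The constants depend only on $A$, $d$ and the density bounds.

**(B2)** (Burkholder, 1988, combined with Minkowski's inequality.) Hilbert-valued martingale differences satisfy $\|\sum Y_i\|_{L^k}\le k(\sum\|Y_i\|_{L^k}^2)^{1/2}$ for $k\ge2$.

**(B3)** (Dudley, 1969.) One has $\mathbb EW_1(\mu_n,\mu)\le Cn^{-1/d}$. By McDiarmid's inequality, $W_1(\mu_n,\mu)\le Cn^{-1/d}$ also holds w.o.p.

**(B4)** (Sobolev inequality.) If $v$ vanishes on at least half of a cubic flat torus, then $\|v\|_{d/(d-1)}\le C_d|Dv|$.

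### 8.2 Proofs

#### 8.2.1 Potentials and their response

We work on $\mathbb T_L=\mathbb R^d/L\mathbb Z^d$ with $L$ large. Fix $\psi=e^\Theta$, where $\Theta\in C^2(\mathbb R)$ satisfies $\Theta(0)=0$, $\Theta'(0)=1$, $c\le\Theta'\le C$ and $|\Theta''|\le C$. The data of a problem are

- a measure $m=\sum m_i\delta_{x_i}$ with distinct sites and $m_i\in[\tau,1]$, where $\tau>0$,
- a continuous $q$ with $c\le q\le C$ and the same total mass as $m$, and
- a function $g\in Lip_1$ and a number $M\ge0$.

The *potential* $u$ maximizes over $Lip_1$ the concave functional
$$\int u\,dm-\int q\int_0^{u-g}\psi(Mt)\,dt.$$
For $M=0$ we require $\int(u-g)q=0$. Put $\xi=q\,\psi(M(u-g))$.

Lowering $u$ between the sites increases the functional, so $u$ has the form (2). Differentiating in the heights gives $\int_{A_i}\xi=m_i$. Hence, for bounded $F$ and $v\in Lip_1$,
$$\int F\,d(m-\xi)=\int(F\circ T-F)\,\xi,\qquad (u-v)\circ T\ge u-v.\tag{6}$$
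In particular, $u$ is a Kantorovich potential of $m,\xi$.

For $M>0$ the potential is unique by strict concavity. For $M=0$, (6) shows that the difference of two maximizers is constant on cells, and hence constant. Since $\int\xi=\int q$, or by the normalization, $u-g$ vanishes somewhere. Thus $\|u-g\|_\infty\le CL$.

We identify vectors $(v_i)$ with functions that are constant on cells. Define
$$\mathcal E(v,y)=\sum_{i<j}c_{ij}(v_i-v_j)(y_i-y_j),\qquad b_i=M\int_{A_i}q\,\psi'(M(u-g)).$$
Write $\mathcal E(v)=\mathcal E(v,v)$, and let $H$ be the matrix of the form $\mathcal E(v,y)+\sum b_iv_iy_i$.

**Lemma 1.** *(a) When all cells have positive volume, the $c_{ij}$ are continuous in the sites, the heights and $\xi$. The cell masses are $C^1$ in the heights, with Jacobian $H$.*

*Suppose also that $c\le\xi\le C$.*

*(b) If $r\le R<L/4$ on $A_i\cup A_j$, then $c_{ij}\le CR^d/|x_i-x_j|$.*

*(c) For $a_i\ge0$, with the convention $0/0=0$,*
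$$|Dv|\le C\tau^{-1/(2d)}\Big(\sum_{i<j}c_{ij}\frac{(v_i-v_j)^2}{a_i+a_j}\Big)^{1/2}\Big(\int a\Big)^{1/2}.$$
*In particular,*
$$|Dv|\le C\tau^{-1/(2d)}\,\mathcal E(v)^{1/2}\,|\{v\ne0\}|^{1/2}.\tag{7}$$

*Proof.* Lift the sites to $\mathbb R^d$. Put $y_j=x_j-x_i$ and $t_j=u_j-u_i$. Positive cell volumes imply $|t_j|<|y_j|$. The radius of $A_i$ in the unit direction $e$ is given by
$$\frac1{R_i(e)}=\max_{j\ne i}\frac{2(t_j+e\cdot y_j)}{|y_j|^2-t_j^2}.$$
These affine functions of $e$ are distinct, so the maximizer is unique for almost every $e$. Dominated convergence in polar coordinates gives the continuity and differentiability in (a). Raising $u_i$ moves $F_{ij}$ at normal speed $1/|e_i-e_j|$, which identifies the Jacobian.

On the face $F_{ij}$, write $s=e\cdot y_j/|y_j|$. Direct differentiation gives
$$|\partial_{t_j}R_i|=|\partial_sR_i|\,\frac{R_i+t_j}{R_i|y_j|},\qquad R_i+t_j=|x-x_j|\le R.$$
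For $d\ge3$, the variable $s$ has a bounded density on the sphere. Changing variables from $s$ to $R_i$ in $c_{ij}=\int\xi R_i^{d-1}|\partial_{t_j}R_i|\,de$ proves (b).

The outer normal of $A_i$ on $F_{ij}$ is $(e_i-e_j)/|e_i-e_j|$. Its scalar product with $e_i$ is $|e_i-e_j|/2$. The divergence theorem therefore gives
$$\sum_j\int_{F_{ij}}|e_i-e_j|\le2\int_{A_i}\frac{d-1}{r}\le C|A_i|^{1-1/d}\le C\tau^{-1/d}|A_i|.\tag{8}$$
Cauchy-Schwarz on the faces, with weight $(a_i+a_j)|e_i-e_j|$, proves (c). ∎

By (7), the network is connected. For $M>0$, the symmetric matrix $H^{-1}$ therefore has positive entries, and $H^{-1}b=1$. We call this the *maximum principle*. For $M=0$, the matrix $H$ is invertible modulo constants. In both cases, the implicit function theorem allows us to differentiate the heights along affine paths of data.

Write $E^\ell$ for the closed $\ell$-neighborhood of $E$.

**Lemma 2.** *Let $M=\rho^{-2}\le1$ and $\ell\ge\log L$. Suppose that $m(E)\le e^\eta q(E^\ell)$ and $q(E)\le e^\eta m(E^\ell)$ for all Borel sets $E$. Then $\|u-g\|_\infty\le C(\eta\rho^2+\ell\rho)$.*

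*Proof.* By (6), $T$ maps $E_t=\{u-g>t\}$ into itself. For $t>0$ this gives
$$e^{ct/\rho^2}q(E_t)\le\xi(E_t)\le m(E_t)\le e^\eta q(E_{t-2\ell}).$$
Above the level $C(\eta\rho^2+\ell\rho)$, each step of length $2\ell$ divides $q(E_t)$ by at least $e^{\ell/\rho}$. After $C\rho$ steps, $E_t$ cannot contain a unit ball, so $E_{t+2}$ is empty.

For $E'_t=\{u-g<-t\}$, repeat the argument with $e^{-\eta}q(E'_{t+2\ell})\le m(E'_t)\le e^{-ct/\rho^2}q(E'_t)$. ∎

**Lemma 3.** *Let all $m_i=1$ and $c\le\xi\le C$. If $v\in Lip_1$ and $\int(u-v)\,d(m-\xi)\le\eta L^d$, then $\operatorname{osc}(u-v)\le CL\eta^{1/(3d+3)}$.*

*Proof.* On a ray in direction $e$ we have $\nabla u=-e$, so $1+e\cdot\nabla v\ge\frac12|\nabla(u-v)|^2$. Let $z(x)=R_i(e)-r(x)$ be the distance to the end of the ray. Integrating (6) in polar coordinates gives
$$\int z\,|\nabla(u-v)|^2\le C\eta L^d.$$
By Hölder's inequality, $|\{z\le t\}|\le t\sum_i\int R_i^{d-1}de\le CtL^d$. Taking $t=\eta^{1/3}$ yields $\|\nabla(u-v)\|_1\le C\eta^{1/3}L^d$.

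Let $F$ be $u-v$ minus its mean. Since $F$ is 2-Lipschitz, $\|F\|_\infty^{d+1}\le C\|F\|_1\le CL\|\nabla F\|_1$. ∎

The next lemma bounds the influence of one data point without any assumption on the positions of the others.

**Lemma 4.** *Suppose $c\le\xi\le C$. Let $G=H^{-1}(\mathbf 1_j-\mathbf 1_k)$, normalized by $\sum m_iG_i=0$ if $M=0$. Then*
$$|\{|G|>t\}|\le C(\tau^{1/d}t)^{-d/(d-2)},\qquad \|G\|_1\le C\tau^{-1/d}L^2.$$
*Suppose next that $m,m'$ have unit masses and differ in the position of one site. If $c\le\xi\le C$ along $m^t=(1-t)m+tm'$, then the corresponding potentials satisfy*
$$\|u^t-u^0\|_\infty\le C,\qquad\|u^t-u^0\|_2^2\le CL.$$

*Proof.* Let $G_0$ be a median of $G$. Put $a(t)=|\{G-G_0>t\}|$ and $v=\min((G-G_0-t)_+,t)$. Since $\sum b_iG_i=0$ and $v$ increases with $G$, we have $\sum b_iG_iv_i\ge0$. Hence $\mathcal E(v)\le\mathcal E(v,G)\le t$. By (7) and (B4),
$$t\,a(2t)^{1-1/d}\le C\tau^{-1/(2d)}(t\,a(t))^{1/2}.$$
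The finite number $B=\sup_tt\,a(t)^{(d-2)/d}$ thus satisfies
$$B\le C(\tau^{-1/d})^{\frac{d-2}{2d-2}}B^{\frac d{2d-2}},$$
so $B\le C\tau^{-1/d}$. The same holds for $-G$.

Integration gives $\|G-G_0\|_1\le C\tau^{-1/d}L^2$. The function $G$ has mean zero for weights comparable to $|A_i|$, so $|G_0|\le C\tau^{-1/d}L^{2-d}$. This proves the first claim.

Along $m^t$, the derivative of the potential is such a $G$, with $\tau=\min(t,1-t)$. Continuity at the endpoints follows from compactness and uniqueness. Since $\tau^{-1/d}$ is integrable and weak $L^{d/(d-2)}$ is normable, $u^t-u^0$ is bounded in that space. The sup bound follows because this difference is 2-Lipschitz. Finally,
$$\|u^t-u^0\|_2^2\le C\int_0^Cs\min(L^d,s^{-d/(d-2)})\,ds\le CL.\qquad∎$$

We now show that averaging over the sites smooths $g$.

**Lemma 5.** *Let $m$ consist of $N\asymp L^d$ independent uniform points, with $q\equiv N/L^d$ and $\psi=\exp$. Suppose $M=0$, or $M=\rho^{-2}$ with $\sqrt L\le\rho\le L$. Denote the potential by $u_g$.*

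*(a) For each $g\in Lip_1$, with probability at least $1-e^{-L^{1/4}}$,*
$$\|u_g-\mathbb Eu_g\|_\infty\le CL^{1-1/(2d+4)}.$$

*(b) If $M>0$, then $\|u_g-u_{g'}\|_\infty\le\|g-g'\|_\infty$. If in addition $g$ is within uniform distance $B$ of $Lip_s$, then*
$$\mathbb Eu_g(x)-\mathbb Eu_g(y)\le\big(s+CB\rho^{-1}\sqrt{\log L}\big)|x-y|+1.$$

*Proof.* Call $m$ *regular* if every ball of radius $\sqrt L$ contains between half and twice its expected mass. This fails with probability at most $e^{-cL^{3/2}}$. By Fubini, regular measures and their convex combinations satisfy the hypothesis of Lemma 2 with $\eta=C$ and $\ell=\sqrt L$. Hence $c\le\xi\le C$ for them.

(a) Take $k=L^{1/4}$. By Lemma 4 and the bound $\|u_g-g\|_\infty\le CL$, the Doob differences of $u_g\in L^2(\mathbb T_L)$ have $L^k$ norms at most $C\sqrt L$. By (B2) and Markov's inequality, $\|u_g-\mathbb Eu_g\|_2^2\le Ck^2NL$ with probability at least $1-e^{-k}$. The Lipschitz bound gives $\|u_g-\mathbb Eu_g\|_\infty^{d+2}\le C\|u_g-\mathbb Eu_g\|_2^2$, which proves (a).

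(b) Here $b_i=M$. For $G=H^{-1}\mathbf 1_j$, the numbers $\pi_i=MG_i$ form a probability vector. Differentiating the mass equations along a path of functions $g$ gives
$$\dot u_j=\int J\dot g,\qquad J=MG\xi.$$
Since $J$ is a probability density, the first claim follows.

Testing the equation for $G$ against $\log\pi$ gives
$$\mathcal E(G,\log G)=\log\pi_j-\sum\pi_i\log\pi_i\le\log N.$$
Apply Lemma 1(c) with $a=v=G$, using $(s-t)^2/(s+t)\le(s-t)\log(s/t)$. For regular $m$, this yields $|DG|\le C\rho\sqrt{\log L}$. Since $|\nabla\xi|\le2M\xi$, we obtain $|DJ|\le C\rho^{-1}\sqrt{\log L}$.

Use the straight path from $g$ to $g(\cdot+z)$, and split $g$ into its $s$-Lipschitz and bounded parts. For regular $m$, this gives
$$\|u_{g(\cdot+z)}-u_g\|_\infty\le(s+CB\rho^{-1}\sqrt{\log L})|z|.$$
Translation invariance gives $\mathbb Eu_{g(\cdot+z)}=(\mathbb Eu_g)(\cdot+z)$. Irregular configurations contribute at most 1 to the difference. ∎

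#### 8.2.2 Large-scale regularity

From now on $L=n^{1/d}$ and $\bar\rho=1/\delta_n$. Dilate the sample to $\mathbb T_L$, and let $m$ put unit mass at each point. We keep the names $p,q$ for $p(\cdot/L),q(\cdot/L)$. In the smooth case, choose $\psi$ equal to $(\phi^*)'$ near 0.

A potential $U$ for $m$ is *admissible* if $g=0$, $q\in\mathcal Q_n$, and

- $M=0$ in the Wasserstein case, or
- $C_0^{-1}\le ML^\alpha\le C_0$ in the smooth case, where $C_0$ is any fixed constant.

By (B1), $W_\infty(m,p)\le\log n$ w.o.p. On this event, Lemma 2 shows that every admissible potential satisfies
$$M\|U\|_\infty+\|\xi-p\|_\infty\le C\bar\rho^{-1}\log n.\tag{9}$$

**Lemma 6.** *If $\bar\rho=L$, there is $\gamma_1>0$ such that w.o.p. all admissible potentials satisfy $\|U\|_\infty\le L^{1-\gamma_1}$.*

*Proof.* We build a small function that is almost optimal. Partition $\mathbb T_L$ into equal cubes $Q$ of side $S\asymp L^{1/(4d)}$, and let $\vartheta$ be the histogram density of $m$. Let $V_Q$ be the mean-zero Kantorovich potential of $m|_Q,\vartheta|_Q$ within $Q$. By reflection, $V_Q$ is the restriction of a potential on $\mathbb T_{2S}$ with $M=0$.

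W.o.p. all counts satisfy $m(Q)=p(Q)+O(S^{d/2}\log n)$. Given such a count $N$, the law of the points in $Q$ has density at most $(1+CS/L)^N\le2$ relative to uniform points. Moving one point moves $2^d$ reflected points. The proof of Lemma 5(a) therefore shows that w.o.p. $V_Q$ is within $S^{1-c}$ of its expectation $\bar V_N$ under $N$ uniform points.

The function $\bar V_N$ is invariant under reflections of the cube, so it agrees on opposite faces. Counts $N,N'$ in adjacent cubes differ by $O(S^{d/2}\log n)$. Couple two uniform samples of these sizes so that one contains the other. Each potential is then within $CS|N-N'|$ of optimal for the other problem. Lemma 3 gives $\|\bar V_N-\bar V_{N'}\|_\infty\le S^{1-c}$.

Thus the function $V$ that equals $V_Q$ on each $Q$ has jumps at most $\eta S$, where $\eta=S^{-c}$. Counting the faces crossed by a segment gives
$$V(y)-V(x)\le(1+d\eta)|x-y|+d\eta S.$$
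Define $\tilde U(x)=\sup_y\{(1-\sqrt\eta)V(y)-|x-y|\}$. Then $\tilde U\in Lip_1$ and $\|\tilde U\|_\infty\le CS$. Moreover, $\tilde U=(1-\sqrt\eta)V$ outside a layer of width $C\sqrt\eta S$ around the faces. By (B1), w.o.p. $W_\infty(m|_Q,\vartheta|_Q)\le\log n$ in all cubes. Hence
$$\int\tilde U\,d(m-\vartheta)\ge\sum_QW_1(m|_Q,\vartheta|_Q)-Cn\sqrt\eta\log n\ge W_1(m,\vartheta)-nL^{-c}.$$

We also have $W_1(\mathbb E\vartheta,p)\le CnS^2/L$. By independence, $\mathbb E\|\vartheta-\mathbb E\vartheta\|^2_{\dot H^{-1}}\le CnS^{2-d}$. Cauchy-Schwarz and McDiarmid's inequality then give $W_1(\vartheta,p)\le nL^{-c}$ w.o.p.

Finally, split $m-\xi=(m-p)+(p-q)+(q-\xi)$. Using $U(q-\xi)\le0$ and (9), we find
$$\int(U-\tilde U)\,d(m-\xi)\le Cn\big(L^{-c}+L^{-\epsilon}+SL^{-1}\log n\big).$$
Lemma 3 concludes the proof, because $U$ vanishes somewhere. ∎

**Proposition 3.** *There is $\gamma>0$ such that w.o.p. all admissible potentials satisfy $\|U\|_\infty\le\bar\rho^{\,1-\gamma}$. There are also random radii $\mathcal R(x)\ge1$, with $\sup_{n,x}\mathbb E\mathcal R(x)^k<\infty$ for every $k$, such that all admissible $U$ satisfy*
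$$\sup_{B(x,t)}|U-U(x)|\le Ct^{1-\gamma},\qquad m(B(x,t))\le Ct^d\qquad\text{for }t\ge\mathcal R(x).\tag{10}$$

*Proof.* The bound on $m$ follows from Chernoff's inequality. Events that fail with probability $O(n^{-A})$ for every $A$ may be discarded, by setting $\mathcal R=L^2$ on them. We may therefore assume (9) and, where it applies, Lemma 6.

If $\bar\rho=L$, put $\rho_1=\lfloor L^{1-\gamma_1/2}\rfloor$. Otherwise $\alpha<2$, and we put $\rho_1=\lfloor M^{-1/2}\rfloor$ and $\gamma_1=1$. Fix $0<a\le\min(\epsilon,\gamma_1,1/(10d))$ so small that $\rho_1^{1+3a}\le L$, and let $\gamma=a/(4d)$. We prove the statement with $\gamma/2$ in place of $\gamma$.

For a large integer $\rho\le\rho_1$, set
$$S=\rho^{1+a},\qquad\sigma=\rho^{1-2\gamma},\qquad\ell=C\log\rho,\qquad g=(1-\rho^2M)U.$$
Let $Q$ be the cube of side $S$ centered at a point $x_0$. We claim that, outside an event of probability $O(\rho^{-A})$ that does not depend on $U$, the bound
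$$g(x)-g(y)\le(2\rho)^{-\gamma/2}|x-y|+16d\,\rho^{1-\gamma}\quad\text{on }Q\tag{11}$$
implies
$$U(x)-U(y)\le\rho^{-\gamma/2}|x-y|+\rho^{1-\gamma}\quad\text{on }B(x_0,S/8).\tag{12}$$

*Step 1: a uniform comparison sample.* The relative oscillation of $p$ on $Q$ is $O(\rho^{-2a})$. Hence the conditional law of a point in $Q$ is a mixture of two components. The first is uniform. The second has weight $\rho^{-a}$ and a density comparable to the uniform one. Replace the points of the second component by fresh uniform points. Given its size, the resulting sample $m'$ is uniform in $Q$. Put $\vartheta=m(Q)/|Q|$.

Except with probability $O(\rho^{-A})$, the total count and the number of replaced points are within $\rho^{-5/4}|Q|$ of their means. By (B1), we may also assume two matching bounds. The samples $m|_Q$ and $m'$ are within $W_\infty$ distance $\ell$ of their conditional intensities. The removed points and the added points are within $\ell\rho^{a/d}$ of theirs.

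Consequently, if $\zeta\ge0$ and $\log(1+\zeta)\in Lip_{3/\sigma}$, then
$$\Big|\int_Q\zeta\,d\big[(m-p)-(m'-\vartheta)\big]\Big|\le C\Big(\frac{\ell\rho^{-2a/3}}\sigma+\rho^{-5/4}\Big)\int_Q(1+\zeta).\tag{13}$$

Regard $Q$ as a torus. For $\tilde g\in Lip_1$, let $u_{\tilde g}$ be the potential of Lemma 5 for $m'$ with parameter $\rho^{-2}$. Modulo constants, $Lip_1$ has a $\sigma$-net of size $\exp(C(S/\sigma)^d)\le\exp(C\rho^{1/5})$. Also $S^{1-1/(2d+4)}\le\sigma$. By both parts of Lemma 5, we may assume that
$$\|u_{\tilde g}-\mathbb Eu_{\tilde g}\|_\infty\le C\sigma\quad\text{for all }\tilde g\in Lip_1,\tag{14}$$
where the expectation is conditional on the count. The rest of the argument is deterministic.

*Step 2: local transport costs.* Fold the torus $Q$ onto the concentric cube $\frac12Q$ by coordinate reflections, and let $\tilde g$ be $g$ composed with this map. The map is 1-Lipschitz. By (11), $\tilde g$ is within $C\rho^{1-\gamma}$ of a function $g_1$ with Lipschitz constant $(2\rho)^{-\gamma/2}\le1/2$. Put $U'=u_{\tilde g}$, and use primes for the objects associated with it.

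Lemma 2 and (9) give $|U-g|+|U'-g|\le C\ell\rho$ on $\frac12Q$. Both potentials are therefore within $R/4$ of $g_1$ there, with $R=C\ell\rho$. It follows that their rays meeting $B(x_0,S/5)$ have length at most $R$. Taylor expansion gives, on $\frac12Q$,
$$(\xi-p)-(\xi'-\vartheta)=\vartheta\rho^{-2}(U-U')+O(\ell\rho^{-1-a}).\tag{15}$$
Each of $\xi-p$ and $\xi'-\vartheta$ is $O(\ell/\rho)$.

Consider a ball $B(z,3R)\subset B(x_0,S/5)$. On it, let $\hat U$ be $U$ clipped between $g_1\pm\frac12\operatorname{dist}(\cdot,B(z,2R))$, and let $\hat U=U$ elsewhere. Then $\hat U\in Lip_1$, and $\hat U=g_1$ on $B(z,2R)$. By (6) and the matching bound,
$$\frac12\int_{B(z,R)}r\,\xi\le\int(U-\hat U)\,d(m-\xi)\le C\ell^2R^d.\tag{16}$$
The same estimate holds for $U'$.

*Step 3: comparison.* Fix $y\in B(x_0,S/8)$. On $\frac12Q$, put
$$v=U-U',\qquad\eta=16R/S,\qquad 1+\zeta=\max\big\{1,e^{(v-\eta|\cdot-y|)/\sigma}\big\}.$$
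Then $\zeta$ vanishes outside $B(y,S/16)$, and we extend it by zero. Also $\eta R\le\sigma$. By (6), $v\circ T\ge v\ge v\circ T'$. Therefore
$$\int\zeta\,d(m'-\xi')-\int\zeta\,d(m-\xi)\le\frac{C\eta}\sigma\int_{B(y,S/16+R)}(1+\zeta)(r+r').$$

The supremum of $1+\zeta$ on a ball of radius $R$ is at most $C\sigma^{-d}$ times its integral over the doubled ball. Let $Z=\int_Q(1+\zeta)$. By (16), the right side above is at most $C\eta\sigma^{-1}\ell^2(R/\sigma)^dZ$.

Since $1+\zeta\le e$ where $v\le\sigma$, we have $\int\zeta v\ge\sigma(Z-e|Q|)$. Combining these bounds with (13) and (15) gives
$$\frac{c\sigma}{\rho^2}(Z-e|Q|)\le\ell^C\Big(\rho^{-1-a}+\frac{\rho^{-2a/3}}\sigma+\frac{\rho^{-a}}\sigma\Big(\frac\rho\sigma\Big)^d\Big)Z.$$
Because $\gamma=a/(4d)$ and $d\ge3$, the coefficient on the right is $o(\sigma/\rho^2)$. Thus $Z\le C|Q|$, which forces $v(y)\le C\sigma\ell$. Exchanging the two potentials yields
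$$|U-U'|\le C\sigma\ell\quad\text{on }B(x_0,S/8).\tag{17}$$

By (14), (17) and Lemma 5(b), any two points of this ball satisfy
$$U(x)-U(y)\le\big((2\rho)^{-\gamma/2}+C\rho^{-\gamma}\sqrt\ell\,\big)|x-y|+C\sigma\ell.$$
For large $\rho$, this is (12).

*Step 4: iteration.* If $\bar\rho=L$, Lemma 6 gives both the sup bound and (11) at $\rho=\rho_1$.

Otherwise, (9) gives $|g|\le C\log n$ at $\rho=\rho_1$, so (11) holds again. In this case $U'$ is within $C\log n$ of $u_0$. The function $u_0$ vanishes somewhere and is within $C\sigma$ of the constant $\mathbb Eu_0$. Hence (17) gives $|U|\le C\sigma\ell$ near $x_0$. A union bound over a net of centers and over the integer values of $\rho_1$ proves the sup bound.

Finally, (12) at scale $\rho$ implies (11) at scale $\lfloor\rho/(8d)\rfloor$. Iterate down to the largest integer scale at which the exceptional event occurs, or to a fixed constant. That scale exceeds $t$ with probability $O(t^{1-A})$ for every $A$. A constant multiple of it serves as $\mathcal R(x_0)$. ∎

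*Proof of Proposition 1.* The potential has slope 1 along rays. By (10), a ray meeting $B(x,t)$ with $t\ge\mathcal R(x)$ has length at most $Ct$. Apply this with $M=0$ and $q=p$. The moment bound follows after rescaling. A union bound over a unit net gives the second claim. ∎

#### 8.2.3 The local limit and homogenization

This part is deterministic. Consider a sequence of potentials $U$ on $\mathbb T_L$ with the following properties.

- **(H1)** All but at most two masses equal 1, and the others are at least a fixed $\tau>0$. For $x$ uniform in $\mathbb T_L$, the law of $(x/L,m(x+\cdot))$ converges to that of $(z,\Pi_z)$. Here $z$ is uniform and, given $z$, the process $\Pi_z$ is Poisson with intensity $p(z)$.
- **(H2)** The bounds (10) hold, and $\sup_nn^{-1}\int\mathcal R^k<\infty$ for every $k$.
- **(H3)** $\|\xi-p\|_\infty\to0$.

Put $\Lambda_i=\sum_jc_{ij}|x_i-x_j|^2$. Lemma 1(b) and (10) give $\Lambda_i\le C\mathcal R(x)^{2d+1}$ for $x\in B(x_i,1)$. Hence
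$$\sup_n\ n^{-1}\sum_i\Lambda_i^k<\infty\quad\text{for every }k.\tag{18}$$
By (H2), all cells have diameter $o(L)$.

The law of large numbers for local statistics gives (H1) in probability for the random sample. Together with Proposition 3 and Markov's inequality, this has the following consequence. For every $\eta>0$ there are sets of samples, of probability at least $1-\eta$ for large $n$, along which *every* sequence of admissible potentials satisfies (H1)–(H3). Any limit proved under these hypotheses thus holds in probability, uniformly over admissible potentials.

*Proof of Proposition 2.* Take a sequence as above and consider the local pictures
$$\big(x/L,\ m(x+\cdot),\ U(x+\cdot)-U(x),\ \mathcal R(x)\big).$$
Their laws are tight. When $\mathcal R(x)$ is bounded, the cells near $x$ depend only on the sites in a bounded region, and their volumes pass to the limit. Given $z$, every subsequential limit of the sites and the potential is therefore an equilibrium rescaled to intensity $p(z)$. This proves existence.

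For uniqueness, couple two equilibria $u,u'$ to be conditionally independent given $\Pi$. The coupling is stationary. Let $v=u-u'$, normalized by $v(0)=0$. Let $\zeta$ be a nonnegative $R^{-1}$-Lipschitz cutoff that equals 1 on $B(0,R)$ and vanishes outside $B(0,2R)$. All cells have unit volume, so $\int(\zeta v)\circ T=\int(\zeta v)\circ T'$. Almost surely, as $R\to\infty$,
$$\int(\zeta\circ T)(v\circ T-v\circ T')\le\frac1R\sup_{B(0,CR)}|v|\int_{B(0,CR)}(r+r')=o(R^d).$$
The field $v\circ T-v\circ T'$ is stationary and nonnegative, so it vanishes by the ergodic theorem. Since $v\circ T\ge v\ge v\circ T'$, the continuous function $v$ is constant on cells, and hence constant.

Conditionally independent copies thus coincide, so the equilibrium is a function of $\Pi$. In particular it is ergodic. By uniqueness, it commutes with isometries.

The constant $w_d$ is positive, and it is finite because $\mathcal R$ has all moments. The competitor $v_i=(x_i)_1$ and Lemma 1(b) give $\kappa_d<\infty$. Cauchy-Schwarz and (8) bound the squared mean slope by a constant times the energy, so $\kappa_d>0$. ∎

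The local pictures therefore converge along every sequence satisfying (H1)–(H3). By Lemma 1(a), so do the local conductances. Rotation and scaling show that the least energy density at intensity $p(z)$ and mean slope $e$ is $\kappa_dp(z)^{1-1/d}|e|^2$. Uniform integrability also gives
$$\mathcal W:=n^{-1}\int r\,\xi\ \to\ w.\tag{19}$$

Now shrink the cells back to $\mathbb T^d$ and put $\mathcal E_n=L^2n^{-1}\mathcal E$. Inequality (7) keeps its form on $\mathbb T^d$, with $\mathcal E_n$ in place of $\mathcal E$.

**Proposition 4.** *Assume (H1)–(H3). Let $p_n\to p$ and $h_n\to h$ uniformly, with $\int h_n=0$ and $h$ smooth. Let $0\le\omega_n\to\omega\in[0,\infty]$. Let $v_n$ be constant on cells, with $\int p_nv_n=0$ and*
$$\mathcal E_n(v_n,y)+\omega_n\int p_nv_ny=\int h_ny$$
*for every $y$ that is constant on cells. If $\omega<\infty$, then $v_n\to(\omega p+\mathcal A)^{-1}h$ uniformly. If $\omega=\infty$, then $\omega_nv_n\to h/p$ uniformly.*

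*Proof.* Write $\mathcal E_\infty(\Psi)=\kappa_d\int p^{1-1/d}|\nabla\Psi|^2$.

*Lower bound on energies.* Let $y_n\to\Psi$ in $L^1$ with $\mathcal E_n(y_n)$ bounded. Add to the local picture the function $Ly_n((x+\cdot)/L)$, modulo constants. By (8), its variation in a unit ball is at most $C\mathcal R(x)^{d/2}$ times the square root of the energy carried by the faces within that ball. This variation is therefore bounded in $L^{3/2}(dx/n)$, and the enlarged pictures are tight in $L^1_{loc}$.

Given $z$, any limit is stationary and constant on cells. Test the gradient, mollified at unit scale, against smooth functions of $x/L$. By uniform integrability, this identifies the mean slope of the limit as $\nabla\Psi(z)$. Fatou's lemma and (4) give $\liminf\mathcal E_n(y_n)\ge\mathcal E_\infty(\Psi)$.

*Upper bound on energies.* For a cube $Q$ of side $R$, let $E_Q(e)$ be the least energy of the edges inside $Q$, subject to
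$$|v_i-e\cdot x_i|\le\operatorname{dist}(x_i,Q^c).\tag{20}$$
In the equilibrium, take a nearly optimal $v$ of mean slope $e$. Conditioning on $\Pi$ does not increase its energy, so we may assume that it is ergodic. By the ergodic theorem and BV compactness, $R^{-1}v(R\,\cdot)$ converges modulo constants to $e\cdot x$ in $L^1_{loc}$.

After adding a constant, $v$ thus violates (20) at only $o(R^d)$ sites. Clipping it there adds at most $C\sum\Lambda_i$ to the energy, where the sum runs over those sites. This is $o(R^d)$ by Cauchy-Schwarz. Since also $E_Q(e)\le|e|^2\sum_{x_i\in Q}\Lambda_i$, we get
$$\limsup_{R\to\infty}R^{-d}\,\mathbb EE_Q(e)\le\kappa_d|e|^2.$$

Let $\Psi$ be continuous and piecewise affine. Tile the dilated regions where it is affine by cubes of fixed side $R$, and use the minimizers of $E_Q$ there. At the remaining sites, use $L\Psi(x_i/L)$. Averaged over translations of the tiling, the energies inside cubes converge by local convergence and (18). On all other edges, (20) gives $|v_i-v_j|\le C|x_i-x_j|$. By (H2) and (18), these edges contribute $o_R(1)n$.

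Let $n\to\infty$, then $R\to\infty$, and approximate a smooth $\Psi$ by piecewise affine functions. This produces $y_n\to\Psi$ uniformly, with $\limsup\mathcal E_n(y_n)\le\mathcal E_\infty(\Psi)$.

*The case $\omega<\infty$.* By (7), $\mathcal E_n(v_n)\le\int h_nv_n\le C\mathcal E_n(v_n)^{1/2}$. Thus $v_n$ is bounded in BV. It minimizes $\frac12\mathcal E_n(v)+\frac{\omega_n}2\int p_nv^2-\int h_nv$. The two energy bounds show that $v_n\to\Psi=(\omega p+\mathcal A)^{-1}h$ in $L^1$.

To obtain uniform convergence, let $\Psi_n$ take the values of $\Psi$ at the sites. For $t>0$, put $y=(v_n-\Psi_n-t)_+$ and $a(t)=|\{y>0\}|$. For fixed $t$ we have $a(t)\to0$. Test the equation against $y$. Since $v_n\ge-C$ on $\{y>0\}$, Hölder's inequality and (18) give
$$\mathcal E_n(y)\le C\int y-\mathcal E_n(\Psi_n,y)\le C\,\mathcal E_n(y)^{1/2}a(t)^{1/2-1/(2d)}.$$
By (7) and (B4), for $t'>t$,
$$(t'-t)\,a(t')^{1-1/d}\le C\,a(t)^{1-1/(2d)}.$$
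The exponent on the right exceeds that on the left. Iterating with geometrically decreasing steps shows that $a$ vanishes at the level $t+Ca(t)^{1/(2d)}$. The same argument applies to $\Psi_n-v_n$.

*The case $\omega=\infty$.* Let $J_sF$ be the cellwise constant solution of $\mathcal E_n(v,y)+s\int p_nvy=s\int p_nFy$. By the maximum principle, $J_s$ contracts the sup norm. With $F=h_n/p_n$ we have $\omega_nv_n=J_{\omega_n}F$.

For fixed $s$, the previous case gives $\|J_sF-F\|_\infty\le C/s+o(1)$. The resolvent identity gives $\|J_{\omega_n}J_sF-J_sF\|_\infty\le Cs/\omega_n$. Hence $\limsup\|J_{\omega_n}F-F\|_\infty\le C/s$, and $s$ is arbitrary. ∎

#### 8.2.4 Proof of Theorem 1

Let $\Omega_n$ be the event on which $W_\infty(m,p)\le\log n$, $W_1(m,p)\le Cn$, and the sup bound of Proposition 3 holds both for $\epsilon$ and for $\epsilon=1$. It has overwhelming probability. If $p\equiv1$, it is translation invariant.

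*Identification of the critic.* On $\Omega_n$, admissible potentials satisfy $c\le\mathcal W\le C$ for large $n$, with constants independent of $C_0$. The lower bound holds because the cells have volume comparable to 1. The upper bound follows from
$$n\mathcal W=\int U\,d(m-\xi)\le\int U\,d(m-q)\le W_1(m,p)+n\|U\|_\infty\|q-p\|_\infty.$$

In the smooth case, $\mathcal W$ is continuous in $M$. It is also nonincreasing, because $\xi$ minimizes $D_\phi(\cdot\Vert q)+ML\,W_1(\mu_n,\cdot)$. For $C_0$ large, the equation
$$M=\alpha\lambda L^{-\alpha}\mathcal W^{\alpha-1}\tag{21}$$
therefore has a unique admissible solution.

Put $f=MU(L\,\cdot)$. By (9), $f$ is uniformly small, so $\xi=q\,(\phi^*)'(f)$. By (21), $f$ is $\alpha\lambda W_1(\mu_n,\xi)^{\alpha-1}$ times a Kantorovich potential of $\mu_n,\xi$. The primal value at $\xi$ then equals the value of (1) at $f$. Thus $f$ is the critic. It is unique because $\phi^*$ is strictly convex near 0.

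In both cases we can write $f_{n,q}=\beta L^{-2}U(L\,\cdot)$. Here $\beta=ML^2$ in the smooth case and $\beta=L$ in the Wasserstein case. By (19) and (21), $\beta/\beta_n\to1$ in probability, uniformly in $q$. Also $\beta L^{-2}\asymp k_n\bar\rho^{-2}$. The sup bounds and translation invariance now give (iii).

*Response at fixed $M$.* We vary the data along a straight path of one of two kinds. Either $q$ moves to $q'$, or one sample point is replaced and both samples lie in $\Omega_n$. Put $\delta=\|q'-q\|_\infty$ in the first case and $\delta=1/n$ in the second. In the second case, (9) holds along the path by convexity of the $W_\infty$ bound. Lemma 4 then shows that (10) and the sup bound persist, with larger constants.

Differentiating the mass equations gives
$$(H\dot U)_i=\dot m_i-\int_{A_i}\psi(MU)\,\dot q.\tag{22}$$
Let $v$ solve the equation of Proposition 4 with $\omega_n=ML^2$, $p_n=q\,\psi'(MU)$ and right side $h\,\psi(MU)$. By the symmetry of $H$,
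$$\frac d{dt}\int h\,\phi^*(f)=\frac\beta n\sum_iv_i\dot m_i-\beta\int v\,\psi(MU)\,\dot q.\tag{23}$$

The right side $h\,\psi(MU)$ has mean $O(M\|U\|_\infty)$. Subtracting a multiple of $p_n$ removes this mean, and changes $\beta v$ by a constant of size $O(M\|U\|_\infty)=o(k_n)$. Proposition 4 therefore gives
$$\beta v/k_n\to Kh\quad\text{uniformly}$$
at each interior time of the path, where $M$ solves (21) at the initial point. Since $\mathcal H$ is compact, the convergence is uniform in $h$. For paths in $q$, it is also uniform in time.

Lemma 4 gives $\operatorname{osc}v\le C\tau^{-1/d}$, and the maximum principle gives $\omega_n\|v\|_\infty\le C$. Hence $\beta\|v\|_\infty\le Ck_n\tau^{-1/d}$, which is integrable along the path. Integrating (23), the total change is
$$k_n\int Kh\,d\big[(\mu_n'-\mu_n)-(q'-q)\big]+o_P(k_n)\,\delta,\tag{24}$$
where $\mu_n'$ is the final empirical measure. The change is also at most $Ck_n\delta$ in absolute value.

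*Adjustment of $M$.* In the smooth case, we must restore (21) at the end of the path. Since $\sum m_i\dot U_i=\int\dot U\xi$, we have
$$n\dot{\mathcal W}=\int U\,d(\dot m-\dot\xi).$$
By (22) and the maximum principle, $\|\dot\xi\|_1\le Cn\delta$. Thus $\mathcal W$ changes by at most $C\bar\rho^{\,1-\gamma}\delta$. By monotonicity in (21), so does $\log M$.

Differentiating the mass equations in $M$ and using the maximum principle gives $\|M\partial_MU\|_\infty\le\|U\|_\infty$. The adjustment therefore changes $f=MU$ by at most
$$CM\bar\rho^{\,2-2\gamma}\delta=o(k_n)\,\delta.$$
So (24) holds for the true critics. This proves (i).

*Fluctuations.* Let
$$Y=k_n^{-1}1_{\Omega_n}\Gamma_n(h_n,q_n)-\int Kh\,d\mu_n,$$
and let $Y'$ be its value after resampling one point. By (24), $n|Y-Y'|\to0$ in probability. This quantity is bounded when both samples lie in $\Omega_n$, and it is $O(n)$ otherwise. The Efron-Stein inequality gives
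$$n\operatorname{Var}Y\le\tfrac12n^2\,\mathbb E(Y-Y')^2\to0,$$
which is (ii).

For $\int hf_{n,q}$, use the right side $h$ in place of $h\,\psi(MU)$. ∎

#### 8.2.5 Proof of Theorem 2

Take $\epsilon=\gamma_0/2$ and $t_n=c\,\delta_n^{1+\epsilon}$ with $c$ small. Let $\mathcal H$ be the closure of the set consisting of the components of $\nabla_\theta q_\theta$ and the directions
$$h_\theta=\frac{q_\theta-p}{|\theta-\theta_0|}.$$
This is a compact set of smooth functions of mean zero. By identifiability and linear independence, the directions $h_\theta$ stay away from zero. Hence $\int h_\theta Kh_\theta\ge c$, and $I$ is positive definite.

On $\Omega_n$, the critic is continuous in $q\in\mathcal Q_n$. The envelope theorem then shows that $-\Gamma_n$ is the derivative of $D(\mu_n\Vert\cdot)$. By parts (i) and (iii) of Theorem 1, uniformly in $\theta$,
$$D(\mu_n\Vert p+t_nh_\theta)-D(\mu_n\Vert p)\ge k_nt_n\big((c-o_P(1))t_n-C\delta_n^{1+\gamma_0}\big).$$
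The right side is positive with probability tending to one. By (1), $D(\mu_n\Vert\cdot)$ is convex. On that event, therefore, $D(\mu_n\Vert q_\theta)>D(\mu_n\Vert p)$ whenever $|\theta-\theta_0|\ge t_n$.

Thus $\hat\theta_n$ lies in the open ball of radius $t_n$ around $\theta_0$. It is a zero of $Z_n(\theta)=\Gamma_n(\nabla_\theta q_\theta,q_\theta)$. Parts (i) and (iii) give, uniformly on the closed ball,
$$Z_n(\theta')-Z_n(\theta)=-k_nI(\theta'-\theta)+o_P(k_n)|\theta'-\theta|.\tag{25}$$

The error coefficient is bounded by $Ck_n$ on $\Omega_n$, so (25) also holds after applying $\mathbb E_0$. Since $|\mathbb E_0Z_n(\theta_0)|=o(k_nt_n)$, the continuous field $\mathbb E_0Z_n$ points inward on the boundary of the ball. By Brouwer's theorem it has a zero $\theta_n$. If $p\equiv1$, part (iii) allows $\theta_n=\theta_0$.

Part (ii) now gives
$$Z_n(\theta_n)=k_n\int Kh\,d(\mu_n-\mu)+o_P(k_nn^{-1/2}).$$
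Substitute $\theta=\theta_n$ and $\theta'=\hat\theta_n$ into (25), and solve for $\hat\theta_n-\theta_n$. The central limit theorem completes the proof. ∎
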